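# The Null Distribution of Sparse Leading Eigenvalues, with Application to Testing High Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue over all $k\times k$ principal submatrices of a $p\times p$ matrix is the basic statistic of sparse principal component analysis and of the sLED test for comparing two covariance matrices. Its limiting distribution under pure noise has been known for fixed $k$, whereas the statistical theory concerns growing $k$. In this paper, we find the limit whenever $k\to\infty$ and $k\le p^{1/2-\epsilon}$. For the Gaussian orthogonal ensemble it is the Gumbel law, and the variance is asymptotic to $\pi^2/\{6k\log(p/k)\}$. The same law holds for the exact sLED statistic under a white Gaussian null, provided that the sample size dominates $(k\log p)^5$. In that setting, a single permutation gives an asymptotically exact test at every level. The proof compares local maxima at neighboring heights through a flow that flattens their eigenvectors, and it does not require computing their expected number.

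**Keywords:** sparse principal component analysis, covariance matrix, Gumbel distribution, random matrix, permutation test.

## 1. Introduction

A disease may alter the co-expression of a modest group of genes while changing each pairwise covariance very little. To detect such changes, Zhu, Lei, Devlin and Roeder (2017) introduced the sparse-Leading-Eigenvalue-Driven (sLED) test and applied it to Schizophrenia data. The test searches the difference of two sample covariance matrices for a $k\times k$ block with a large eigenvalue. Those authors established its power. They regarded its limiting null distribution as difficult to obtain, and used permutations instead.

The two classical competitors of sLED have known limits. Statistics based on the Frobenius norm are asymptotically normal (Li and Chen, 2012), and the maximal entry has an extreme value limit (Cai, Liu and Xia, 2013). The unconstrained leading eigenvalue of a white sample covariance matrix follows the Tracy–Widom law (Johnstone, 2001). Gamarnik and Li (2018) asked for the corresponding distribution of the sparse leading eigenvalue.

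Progress on this question has been of three kinds. Han, Xu and Zhou (2018) approximate sparse eigenvalue statistics by maxima of Gaussian processes and justify a bootstrap. Feng, Tian, Wei and Yao (2022) prove a Gumbel limit for the Gaussian orthogonal ensemble (GOE) with $k$ fixed. For growing $k$, laws of large numbers are given by Cai, Jiang and Li (2021) and by Hu, Keita and Fu (2023). Most recently, Dong, Jiang, Pham and Yao (2026) obtain the first-order limit for all $k=o(p)$ and for $k$ proportional to $p$. To our knowledge, neither the limit law nor the order of the fluctuations was known in the sparse regime for any explicit rate of growth of $k$.

In this paper, we determine both, for all $k\to\infty$ with $k\le p^{1/2-\epsilon}$. Up to $\epsilon$, this is the whole range in which two randomly chosen supports are disjoint. We then transfer the result to sLED and obtain a calibration that uses only a fixed number of permutations.

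Section 2 describes the calibration, states the theorems and outlines their proofs. Section 3 discusses what remains open. Complete proofs are in the Supplement.

## 2. Methods

### 2.1. Background

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples of centered vectors in $\mathbb R^p$, and let
$$\hat D=\frac1m\sum_{l=1}^m Y_lY_l^T-\frac1n\sum_{l=1}^n X_lX_l^T .$$
For a symmetric matrix $H$ with principal submatrices $H_S$, define
$$M(H)=\max_{|S|=k}\lambda_1(H_S),\qquad T(H)=\max\{M(H),M(-H)\}.$$
The $L_0$-constrained sLED statistic with sparsity $k$ is $T(\hat D)$.

Let $G$ be a $p\times p$ GOE matrix, with $N(0,1)$ entries off the diagonal and $N(0,2)$ entries on it. For standard Gaussian data, $\sqrt{nm/(n+m)}\,\hat D$ has the same covariance as $G$. The central problem is therefore the distribution of $M(G)$ and $T(G)$.

For fixed $k$, one can compute the expected number of exceedances, suitably truncated, to within a factor $1+o(1)$, and then apply a Poisson approximation. For growing $k$, exceedances cluster, because a good support has many overlapping rivals. Direct estimates give the expected number of clusters only to within a factor $(\log p)^{O(k)}$. We will instead determine how this number changes with the threshold, which is enough to identify the limit law.

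**Notation.** We write
$$L=\log(p/k),\qquad \theta=\sqrt{kL},\qquad u(y)=2\sqrt y,$$
and call $y$ the *level* of the number $u(y)$. Euler's constant is $\gamma_0$, and $[p]=\{1,\dots,p\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The restriction of a vector $v$ to a set $C$ is $v_C$, and $\preceq$ is the positive semidefinite order. The letter $K$ denotes constants that may depend on $\epsilon$ in (A3) below.

### 2.2. Calibration with few permutations

Suppose $n=m$, and fix any $B\ge1$.

1. Compute $\hat T_0=\sqrt{n/2}\;T(\hat D)$.
2. For $b=1,\dots,B$, exchange $X_l$ and $Y_l$ with probability $1/2$, independently over $l$ and $b$. Recompute the statistic to get $\hat T_b$.
3. Report
$$\hat p=1-\left(1-\frac{e^{-\theta\hat T_0}}{\sum_{b=0}^B e^{-\theta\hat T_b}}\right)^{B}.$$

Unlike the usual permutation $p$-value, $\hat p$ is not confined to a grid of width $1/B$.

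### 2.3. Limiting distribution

We use the following assumptions.

- **(A1)** (Balanced samples) The ratio $m/n$ is bounded away from $0$ and $\infty$.
- **(A2)** (White null) All observations are sub-gaussian vectors with a fixed parameter. Their moments of orders two and four are those of $N(0,I_p)$.
- **(A3)** (Sparsity) $k\to\infty$ and $k\le p^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,1/2)$.
- **(A4)** (Sample size) $(k\log p)^5=o(n)$.

**Theorem 1 (Null distribution of sLED).** *Assume (A1)–(A4), and let $\hat T=\sqrt{nm/(n+m)}\;T(\hat D)$. For every $x\in\mathbb R$,*
$$\mathbb P\big(\theta\{\hat T-\mathbb E\,T(G)\}+\gamma_0\le x\big)\to\exp(-e^{-x}).$$
*If $n=m$, then for every fixed $B\ge1$, $\hat p$ converges in distribution to the uniform law on $(0,1)$.*

Theorem 1 follows by Gaussian approximation from the next theorem, which is our main result.

**Theorem 2 (Sparse leading eigenvalue of the GOE).** *Assume (A3), and let $V$ be either $M(G)$ or $T(G)$. Then*
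$$\sup_{x\le\sqrt L}\left|\frac{\mathbb P\{\theta(V-\mathbb EV)+\gamma_0>x\}}{1-\exp(-e^{-x})}-1\right|\to0 .$$
*Moreover,*
$$\operatorname{Var}V=\frac{\pi^2+o(1)}{6k\log(p/k)},\qquad \mathbb EV=2\theta\,\{1+O(\log L/L)\}.$$

Call a $k$-set $S$ a *leader* if $\lambda_1(G_S)\ge\lambda_1(G_{S'})$ for every $k$-set $S'$ that meets $S$. Let $\mu(y)$ be the expected number of leaders with $\lambda_1(G_S)\ge u(y)$. The optimal support is a leader, so $\mathbb P\{M(G)\ge u(y)\}\le\mu(y)$.

We prove Theorem 2 in two steps. Theorem 3 shows that $\mu$ is exponential near the point where it equals one. Theorem 4 shows that the probability of no exceedance is the Poisson one.

**Theorem 3 (Expected number of leaders).** *Under (A3), there is $y_*=kL+O(k\log L)$ such that*
$$\mu(y_*+x)=\{1+o(1)\}e^{-x}\quad\text{uniformly for }-\tfrac32\log L\le x\le2\sqrt L,$$
*and $\mu(y_*+x)\le Ke^{-x/7}$ for all $x\ge0$.*

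**Theorem 4 (Probability of no exceedance).** *Under (A3), the following statements hold.*

*(i) For all $y>0$, $\ \mathbb P\{T(G)\le u(y)\}\le\mathbb P\{M(G)\le u(y)\}^2\le e^{-2\mu(y)}$.*

*(ii) For every fixed $x$, $\ \liminf\mathbb P\{T(G)\le u(y_*+x)\}\ge\exp(-2e^{-x})$.*

**Remark 1.** Gaussian concentration gives only $\operatorname{Var}V\le2$. The true variance is smaller by a factor of order $k\log p$. The proof of Theorem 1 also applies to the one-sample statistic $\sqrt n\,M(\hat\Sigma-I)$, with centering $\mathbb EM(G)$.

**Remark 2.** The main step is Theorem 3. Lowering the level of a leader by one multiplies its Gaussian density by $e$, but may let a rival overtake it. We prevent this by flattening its eigenvector at the same time. A close rival discards the smallest coordinates of the eigenvector, and flattening makes this more costly. The volume lost in flattening is only a factor $e^{-O(1/L)}$. Rivals with small overlap are excluded by induction on the level.

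**Remark 3.** Several ingredients come from earlier work. The monotonicity (S3) below goes back to Tsirelson (1975). Subag and Zeitouni (2017) obtain Gumbel limits for spherical spin glasses by counting critical points. Condition (G2) below is the analogue of the eigenvector constraint of Feng et al. (2022), and Lemma 1 is a weighted form of the incremental greedy procedure of Gamarnik and Li (2018). Theorem 4(ii) combines the coding argument of Paturi, Pudlák and Zane (1999) with the normal-ray bound of Nazarov (2003).

## 3. Conclusion and discussion

We have found the fluctuations of the sparse leading eigenvalue for sparsity up to $p^{1/2-\epsilon}$, and with them the white-noise null distribution of sLED. The scale is explicit. The center $\mathbb EV$ is not given in closed form to the accuracy of the fluctuations, but it cancels from the calibration in Section 2.2.

The results concern the exact $L_0$ statistic and a white null. They do not cover $L_1$ relaxations or correlated genes, and we do not claim that (A4) is sharp. The proofs are asymptotic, their exponents are not optimized, and we have not studied finite-sample accuracy. For $k$ above $\sqrt p$, unrelated supports intersect, so leaders must be defined differently. That range, and the eventual passage to the Tracy–Widom law, remain open.

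# Supplemental Materials

## S1. Proofs of the theorems

**Notation.** Throughout, (A3) holds and $p$ is large. We abbreviate $M=M(G)$ and $T=T(G)$, and set
$$L'=L-4\log L,\qquad y_-=k(L-5\log L),\qquad \zeta=L^{-1/3},\qquad \eta=L^{-1/500}.$$
By (A3), $\log k\le(1-2\epsilon)L$ and $\log p\le(2-2\epsilon)L$.

Fix a $k$-set $S$. For a unit vector $v\in\mathbb R^S$, let $\mathbb P_{u,v}$ be the law of $G=uvv^T+W$, where $W$ is the orthogonal projection of a GOE matrix onto the subspace $\{W:W_Sv=0\}$. Thus $W$ is a GOE matrix on $v^\perp\cap\mathbb R^S$, and its entries outside $S\times S$ are independent GOE entries. Let $\Lambda$ be the compression of $uI-W$ to $v^\perp\cap\mathbb R^S$.

Changing variables from $G_S$ to its top eigenvalue, its top eigenvector and the remainder gives, for $g\ge0$,
$$\mathbb E\,g(G)=c_k\int e^{-u^2/4}\int\mathbb E_{u,v}\big[g(G)\det\Lambda\;1\{\Lambda\succeq0\}\big]\,\sigma_k(dv)\,du. \tag{S1}$$
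Here $\sigma_k$ is the uniform probability on the sphere and $c_k=2^{-(k+1)/2}/\Gamma(k/2)$. Put
$$\omega=\det\Lambda\cdot1\{G_{S'}\preceq uI\text{ for all }k\text{-sets }S'\text{ meeting }S\}.$$
Then
$$\mu(y)=\binom pk c_k\int_y^\infty\frac{e^{-y'}}{\sqrt{y'}}\int\mathbb E_{u(y'),v}[\omega]\;\sigma_k(dv)\,dy'. \tag{S2}$$
For fixed $v$ and $W$, the matrix $uI-G=u(I-vv^T)-W$ increases with $u$, and hence so does $\omega$. Therefore
$$e^y\sqrt y\,\mu(y)\quad\text{is nondecreasing in }y. \tag{S3}$$
We write $\mathbb Q_{u,v}$ for the law with density proportional to $\omega$ with respect to $\mathbb P_{u,v}$.

Consider a leader $S$ with eigenpair $(u,v)$, and put $\gamma=4kL/u^2$. We call it *good* if its level lies in $[y_-,4kL]$, so that $1/4\le\gamma\le1+\zeta$, and the following conditions hold.

- **(G1)** For every $A\subset S^c$ with $|A|\le k$, and every symmetric $H$ of rank at most 4 supported on $S\cup A$, we have $\langle W,H\rangle\le(2\sqrt{|A|L}+\zeta\theta)\|H\|_F$.
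- **(G2)** For every $C\subset S$, $\ \|v_C\|^4+\gamma(1-|C|/k)\le1+5\zeta$.
- **(G3)** $\|Wv\|_\infty^2\le(4-3\epsilon)L$.
- **(G4)** If a $k$-set $S'$ meets $S$ and $\|v_{S\cap S'}\|^2<\eta$, then $\lambda_1(G_{S'})\le u-\sqrt L/u$.

### Proof of Theorem 1

We use the following theorem of Chernozhukov et al. (2022). Let $\xi_1,\dots,\xi_N$ be independent centered vectors in $\mathbb R^d$. Suppose their coordinates have bounded sub-exponential norms and average variances bounded below. Then, uniformly over rectangles, the law of $N^{-1/2}\sum\xi_i$ differs from the Gaussian law with the same covariance by $O(\{\log^5(dN)/N\}^{1/4})$.

For each support, take a $p^{-2}$-net of its unit sphere. The union of these nets has $d\le(3p^3)^k$ points, and the maximum of $|v^THv|$ over it lies between $(1-2p^{-2})T(H)$ and $T(H)$. This error is negligible, since $\theta^2/p^2\to0$.

Apply the quoted theorem to the quadratic forms of $\sqrt{nm/(n+m)}\,\hat D$ on the net. Its conditions hold by (A1) and (A2), the covariance is that of $G$, and the error vanishes by (A4). Theorem 2 now gives the first claim.

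When $n=m$, the $B+1$ differential matrices are jointly a sum of $n$ independent terms, and they are uncorrelated. The same argument compares them with $B+1$ independent GOE matrices. After multiplication by a common constant, the variables $e^{-\theta\hat T_b}$ therefore converge to independent standard exponentials. The ratio in Section 2.2 converges to $\mathrm{Beta}(1,B)$, whose distribution function is $1-(1-x)^B$. ∎

### Proof of Theorem 2

Let $u_*=u(y_*)=2\theta\{1+O(\log L/L)\}$. The number $u_*+x/\theta$ has level $y_*+x+o(1)$, uniformly for $|x|\le2\sqrt L$. By Theorems 3 and 4, both $\theta(M-u_*)$ and $\theta(T-u_*)-\log2$ converge to the Gumbel law.

We next check that $\theta(V-u_*)$ has a bounded fourth moment. Its upper tail at $x\ge0$ is at most $2\mu(y_*+x/2)\le Ke^{-x/14}$. By Theorem 4(i), its lower tail at $-x$ is at most $\exp(-e^x/2)$ for $0\le x\le1.4\log L$. The remaining event has probability at most $\exp(-L^{1.4}/2)$, while the eighth moment is $e^{O(L)}$. The Cauchy–Schwarz inequality shows that this event contributes $o(1)$.

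Hence the mean and variance of the two variables above converge to $\gamma_0$ and $\pi^2/6$. This proves the moment statements, and the tail ratio for $x$ bounded above. For $x\to\infty$ with $x\le\sqrt L$, combine Theorem 3 with
$$1-e^{-\mu(y)}\le\mathbb P\{M>u(y)\}\le\mu(y),\qquad 1-e^{-2\mu(y)}\le\mathbb P\{T>u(y)\}\le2\mu(y).\qquad∎$$

### Proof of Theorem 3

We claim that, for a constant $K_1$,
$$\mu(y-1)\ge e^{1-K_1/L}\mu(y)\quad\text{whenever }y_-\le y\le2kL\text{ and }\mu(y)\le L^2. \tag{S4}$$

*The claim implies the theorem.* Let $\mu(y_*)=1$. Lemma 2(i) and (iii) give $y_*\le kL+2k\log L$. We must have $\mu(y_-)>L^2$. Otherwise we could iterate (S4) downward from $\mu(kL')\ge1/2$, over a distance $k\log L$, and reach a contradiction.

By (S3), $\mu(y_*-\frac32\log L)\le2L^{3/2}$. So this level exceeds $y_-$, and (S4) applies from there up to $2kL$. On that range, the nondecreasing function in (S3) grows by a factor of at most $e^{K/L}$ per unit step. This gives the first assertion. Together with Lemma 2(i), it also gives the second.

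*Proof of the claim.* By Lemma 6, it suffices to show that the expected number of leaders of level at least $y$ that are not good is $o(\mu(y)/L)$. This gives (S4) with $K_1$ equal to the constant of Lemma 6 plus 2.

Levels above $4kL$ are negligible by Lemma 2(i) and (ii). By Lemmas 2 and 5(i), failures of (G1) or (G2) contribute at most $e^{7k\log L-(k/2)\log^2L}\mu(y)$. By Lemma 4, (G3) fails with $\mathbb Q_{u,v}$-probability at most $2pe^{-(2-3\epsilon/2)L}\le2e^{-\epsilon L/2}$.

It remains to treat (G4). Let $C=S\cap S'$ and $j=|C|$. If (G1) holds, $\|v_C\|^2<\eta$ and $\gamma(1-j/k)\le1-2\eta^2$, then Lemma 5(ii) gives $\lambda_1(G_{S'})\le u(1-\eta^2/3)$. This covers every $j$ when $y\ge1.5kL$, and so proves (S4) there. At any level it covers $j\ge3\eta^2k$.

Now let $y<1.5kL$ and $1\le j<3\eta^2k$. By downward induction in unit steps, assume (S4) on $[y+1,2kL]$. Then
$$\mu(y+x)\le e^{1-(1-K_1/L)x}\mu(y)\qquad(0\le x\le2kL-y). \tag{S5}$$
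In particular, $\mu(y+jL')\le L^{5j}e^{-jL}\mu(y)$.

We first exclude concentrated eigenvectors. Put $\rho_j=40(j/k)\log(Lk/j)$. A leader containing $C$ is the best of all $k$-sets containing $C$. By Lemma 3, the expected number of leaders of level at least $y$ that have $\|v_C\|^2\ge\rho_j$ for some $j$-set $C\subset S$ is at most
$$\binom pj\Big\{L^j(Lk/j)^{-10j}\mu(y+jL')+e^{-2kL}\Big\}\le L^{-3j}\mu(y)+e^{-1.9kL}.$$
The sum over $j$ is $o(\mu(y)/L)$, because $\mu(y)\ge e^{-1.1kL}$. Since $\rho_j^2\le\eta j/k$ in this range, we may assume
$$u^2\|v_C\|^4\le16\eta jL\quad\text{for all }C\subset S\text{ with }1\le|C|=j<3\eta^2k. \tag{S6}$$

Fix such a pair $(u,v)$, with level in $[y,4kL]$, and such a set $C$. Let $M^C$ be as in Lemma 3. For a GOE matrix $G'$ and all $x\ge0$,
$$\mathbb P\{M^C(G')\ge u(y-\sqrt L+x)\}\le e^{-(1-o(1))jL-x/7}. \tag{S7}$$
For $x\le kL/4$, this follows from Lemma 3, (S5) and $\mu(y)\le L^2$. For larger $x$, it follows from Lemma 2(i).

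Shift $G'$ by $H=uv_Cv_C^T$. The likelihood ratio of this shift has $L^{1/\delta}$ norm at most $\exp\{\|H\|_F^2/(4\delta)\}$. Take $\delta=\sqrt\eta$. By (S6) and Hölder's inequality, (S7) also holds for $G'+H$, with $x/8$ in place of $x/7$.

Let $N^C(G)=\max\{\lambda_1(G_{S'}):S'\cap S=C\}$ and $\Delta=\sqrt L/u$. We have $N^C(uvv^T+G')\le M^C(G'+H)$ and $u-2\Delta\ge u(y-\sqrt L)$. Lemma 4 and integration of the tail bound give
$$\mathbb Q_{u,v}(N^C>u-\Delta)\le\Delta^{-1}\,\mathbb E\{M^C(G'+H)-u+2\Delta\}_+\le e^{-(1-o(1))jL}.$$
There are at most $k^j\le e^{(1-2\epsilon)jL}$ sets $C$ of size $j$. The total probability is therefore at most $e^{-\epsilon L}$, which completes the induction. ∎

### Proof of Theorem 4

(i) By (S1), the density of $M$ at $u$ is
$$\binom pk c_ke^{-u^2/4}\int\mathbb E_{u,v}\big[\omega\,1\{M(G_{S^c})\le u\}\big]\,\sigma_k(dv).$$
Condition on all entries outside $S^c\times S^c$. The event in $\omega$ and the event $\{M(G_{S^c})\le u\}$ both impose upper bounds on the Gaussian process $w\mapsto w^TG_{S^c}w$. Its covariance $2\langle w,w'\rangle^2$ is nonnegative, so the two events are positively correlated by Slepian's inequality.

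Also $\mathbb P\{M(G_{S^c})\le u\}\ge\mathbb P(M\le u)$. Comparing with (S2), we get
$$\frac{d}{dy}\log\mathbb P\{M\le u(y)\}\ge-\mu'(y).$$
Integrating from $y$ to $\infty$ gives $\mathbb P\{M\le u(y)\}\le e^{-\mu(y)}$. The remaining inequality is Slepian's again, since $v^TGv$ and $-w^TGw$ have nonpositive covariance.

(ii) Write $F(u)=\mathbb P(T\le u)$.

*Step 1: an entropy bound.* Adjoin an independent GOE row and column with index $0$. For $N\subset[p]$, let $\beta(N,u)$ be the conditional probability, given $G$, that $\|G_{U\cup\{0\}}\|>u$ for some $(k-1)$-set $U\subset N$. Put $\beta=\beta([p-1],u)$ and $T'=T(G_{[p-1]})$.

Let $\mathbb P'$ be the law of $G$ given $T\le u$. Its relative entropy with respect to $\mathbb P$ is $\log\{1/F(u)\}$. Under $\mathbb P'$, given $G_{[i-1]}$, the entries $(G_{i1},\dots,G_{ii})$ avoid a set of $\mathbb P$-probability $\beta([i-1],u)$. Their conditional relative entropy is at least this probability. The chain rule gives
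$$\log\frac1{F(u)}\ge\sum_{i=1}^p\mathbb E'\beta([i-1],u)\ge\sum_{i=1}^p\frac{\binom{i-1}{k-1}}{\binom{p-1}{k-1}}\,\mathbb E'\beta=\frac pk\,\mathbb E'\beta.$$
For the second inequality, choose at random one of the sets $U\subset[p-1]$ that cause an exceedance. By exchangeability it is uniformly distributed, and the displayed ratio is the probability that it lies in $[i-1]$. Thus
$$\frac pk\,\mathbb E\big[1\{T'\le u\}\beta(1-\beta)\big]\le F(u)\log\frac1{F(u)}. \tag{S8}$$

*Step 2: regular indices.* Fix $x_1<x_2$ and a small $\delta>0$. Put $u_1=u(y_*+x_1)$ and $u_2=u(y_*+x_2)$, and let $v$ be the sparse unit vector attaining $T$. Call an index $i$ in its support *regular* if
$$|G_{ii}|\le\delta\theta,\qquad \frac1{k\sqrt L}\le v_i^2\le\delta,\qquad \beta([p]\setminus\{i\},u_1)\le\delta.$$
By Lemma 3 and Theorem 3,
$$\mathbb P\{M^{\{1\}}\ge u(y_*-8\sqrt L)\}\to0. \tag{S9}$$

We check that on $\{u_1<T\le u_2\}$, outside an event of probability $o(1)$, at most $1/\delta=o(k)$ support indices are irregular.

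- We have $\max_i|G_{ii}|=O_P(\sqrt L)=o_P(\theta)$.
- At most $1/\delta$ indices have $v_i^2>\delta$.
- Deleting a coordinate with $v_i^2<1/(k\sqrt L)$ leaves a $(k-1)$-sparse vector whose quadratic form has absolute value at least $T(1-3v_i^2)\ge u(y_*-8\sqrt L)$. By (S9), applied to $\pm G$, this has probability $o(1)$.
- We have $\beta([p]\setminus\{i\},u_1)\le\beta([p],u_1)$. By exchangeability, the mean of the latter is at most $4\,\mathbb P(M^{\{1\}}\ge u_1)\to0$.

It follows that
$$F(u_2)-F(u_1)=\frac pk\,\mathbb P(u_1<T\le u_2,\ \text{index }p\text{ is regular})+o(1). \tag{S10}$$

*Step 3: a density bound.* Condition on everything except $z=(G_{pi})_{i<p}$, whose density we denote by $\varphi$. The function $g(z)=\max_{S\ni p}\|G_S\|$ is convex. At almost every point where $p$ is regular, $g(z)=T=u$, and the eigenvector equation gives
$$\|\nabla g\|^2=4v_p^2(1-v_p^2),\qquad\langle z,\nabla g\rangle=2v_p^2(u\mp G_{pp}).$$
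So $h=\langle z,\nabla g\rangle/\|\nabla g\|$ satisfies $h\ge L^{1/4}$ and $h/\|\nabla g\|\le(1+K\delta)\theta$. Hence
$$\frac1{\|\nabla g\|}\le(1+K\delta)\,\theta\int_0^\infty e^{-hr-r^2/2}\,dr.$$

Outward normal rays from a convex set are disjoint, and the normal map has Jacobian at least one. Therefore the surface integral of $\varphi(z)\int_0^\infty e^{-hr-r^2/2}dr$ over the boundary of $\{g\le u\}$ is at most the conditional probability that $g>u$.

Apply the coarea formula and integrate over the other entries. On the event that $p$ is regular, the density of $T$ at $u\in(u_1,u_2]$ is at most
$$(1+K\delta)\,\theta\,\mathbb E\big[1\{T'\le u,\ \beta\le\delta\}\,\beta\big].$$
Together with (S8) and (S10), this yields
$$F(u_2)-F(u_1)\le(1+K\delta)\,\theta\int_{u_1}^{u_2}F\log(1/F)\,du+o(1).$$

*Step 4: the limit.* Let $F_\infty$ be a subsequential limit of $x\mapsto F(u(y_*+x))$. Letting $\delta\to0$ shows that $F_\infty$ is Lipschitz and that $F_\infty'\le F_\infty\log(1/F_\infty)$. Thus $e^x\log\{1/F_\infty(x)\}$ is nondecreasing where $F_\infty>0$. Its limit at $+\infty$ is at most 2, because $1-F_\infty(x)\le2e^{-x}$ by Theorem 3. So $F_\infty(x)\ge\exp(-2e^{-x})$ wherever $F_\infty$ is positive, and by continuity everywhere. ∎

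## S2. Lemmas

**Lemma 1 (Greedy extension).** *Suppose a set $U$ has been chosen with $\lambda_1(G_U)\ge a>0$, or else let $a=0$. Take a block of at least $p/(2k)$ further indices whose entries have not been examined. With conditional probability at least $1-e^{-L^3}$, some index $i$ in the block has $\lambda_1(G_{U\cup\{i\}})\ge a'=\sqrt{a^2+4L'}$. That is, the level rises by $L'$.*

*Proof.* Let $v$ be the top eigenvector of $G_U$, and let $w=\sqrt{a/a'}\,v+\sqrt{1-a/a'}\,e_i$. Then
$$w^TGw\ge\frac{a^2+\sqrt{8L'}\,Z_i}{a'},$$
where the $Z_i$ are independent standard normal variables. The right side is at least $a'$ when $Z_i\ge\sqrt{2L'}$. This has probability at least $L^{7/2}e^{-L}/K$, and there are at least $e^L/2$ candidates. ∎

**Lemma 2 (Crude counts).**

*(i) $\mu(4kL)\le e^{-2kL}$, and $\mu(y)\le e^{-y/7}$ for $y\ge1.2kL$.*

*(ii) $\mu(kL')\ge1/2$, and $\mu(y)\ge e^{kL-y-6k\log L}$ for $y_-\le y\le2kL$.*

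*(iii) Let $y\ge y_-$. Suppose that an event $\mathcal E$ has $\mathbb P_{u,v}(\mathcal E,\ \omega>0)\le\delta$ for all $v$ and all levels in $[y,4kL]$. Then the expected number of leaders at these levels for which $\mathcal E$ occurs is at most $\sqrt\delta\,e^{kL-y+k\log L}$.*

*Proof.* (i) Use $\binom pk\le e^{kL+k}$ and the standard bound $\mathbb P\{\lambda_1(G_S)\ge u(y)\}\le\exp\{-(\sqrt y-\sqrt k)^2\}$ for $y\ge k$.

(ii) Apply Lemma 1 successively to $k$ disjoint blocks. This gives $\mathbb P\{M\ge u(kL')\}\ge1-ke^{-L^3}$. The second bound follows from the monotonicity of $\mu$ below $kL'$, and from (S3) above it.

(iii) Hadamard's inequality gives $\mathbb E_{u,v}\,\omega^2\le(u^2+2)^{k-1}$. Also $c_k\le(K/k)^{(k-1)/2}$. Apply the Cauchy–Schwarz inequality in (S2). ∎

**Lemma 3 (Prescribed indices).** *Let $C\subset[p]$ have size $1\le j\le k/2$. Let $M^C=\max\{\lambda_1(G_S):S\supset C,\ |S|=k\}$, attained at the unit vector $v$. For $y>0$ and $\rho\ge0$,*
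$$\mathbb P\{M^C\ge u(y),\ \|v_C\|^2\ge\rho\}\le L^je^{-k\rho/4}\mu(y+jL')+e^{-2kL}.$$

*Proof.* Let $M^\circ$ be the $(k-j)$-sparse leading eigenvalue of $G_{C^c}$. We compare the densities of $M^C$ and $M^\circ$ through (S1). Both are sums over $\binom{p-j}{k-j}$ supports. Write $S=C\cup S_1$ with $S_1\subset C^c$, and $\hat v=v_{S_1}/\|v_{S_1}\|$.

Under $\mathbb P_{u,v}$, fix $G_S$ and $G_{S^c}$. The event $\{M^C\le u\}$ is convex in the two cross blocks $(G_{C,S^c},G_{S_1,S^c})$, and it is invariant when both change sign. By Prékopa's theorem, its probability given $G_{C,S^c}$ is even and log-concave. So we obtain an upper bound by setting $G_{C,S^c}=0$.

Let $\Pi$ be the projection of $\mathbb R^{S_1}$ onto $\hat v^\perp$. Form $G^\circ$ from $G_{C^c}$ by replacing its $S_1$ block with $u\hat v\hat v^T+\Pi G_{S_1}\Pi$. The range of $\Pi$ lies in $v^\perp$, so $G^\circ$ has the law $\mathbb P_{u,\hat v}$ on the index set $C^c$.

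For $w\in\mathbb R^{C^c}$, put $\tilde w=w+\langle w,\hat v\rangle v_C/\|v_{S_1}\|$. Since $G_Sv=uv$ and $G_{C,S^c}=0$,
$$\tilde w^T(uI-G)\tilde w=w^T(uI-G^\circ)w.$$
Hence $M^C\le u$ implies that every principal submatrix of $G^\circ$ of size $k-j$ is $\preceq uI$.

Let $\Lambda^\circ$ be the matrix $\Lambda$ associated with $G^\circ$. When $\Lambda\succeq0$, Fischer's inequality bounds $\det\Lambda$ by $\det\Lambda^\circ$ times the remaining $j$ diagonal entries of $\Lambda$ in an adapted orthonormal basis. These entries are independent $N(u,2)$ variables, independent of $G^\circ$. Under $\sigma_k$, the vector $\hat v$ is uniform and independent of $\|v_C\|$. So the density of $M^C$ on $\{\|v_C\|^2\ge\rho\}$ is at most the density of $M^\circ$ multiplied by
$$\frac{c_k}{c_{k-j}}\,(u+1)^j\,\sigma_k(\|v_C\|^2\ge\rho).$$

Here $c_k/c_{k-j}\le(K/k)^{j/2}$. By Jensen's inequality, $\int e^{k\|v_C\|^2/4}d\sigma_k\le\mathbb Ee^{\chi_j^2/4}=2^{j/2}$. The multiplier is thus at most $(K\sqrt L)^je^{-k\rho/4}$ at levels up to $4kL$. Higher levels contribute at most $e^{-2kL}$.

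Finally, enlarge $G$ by $j$ new blocks of $\lceil p/k\rceil$ indices. By Lemma 1, the $k$-sparse leading eigenvalue of the enlarged matrix is at least $u(y+jL')$ with probability at least $\frac12\mathbb P\{M^\circ\ge u(y)\}$. Its optimal support is uniform and independent of its value, and lies in $[p]$ with probability at least $e^{-4j}$. Therefore $\mathbb P\{M^\circ\ge u(y)\}\le2e^{4j}\mu(y+jL')$, and the lemma follows. ∎

**Lemma 4 (Convex domination).** *Let $G'$ be a GOE matrix, and let $g$ be convex, Lipschitz and nondecreasing for $\preceq$. Then*
$$\mathbb E_{\mathbb Q_{u,v}}\,g(G)\le\mathbb E\,g(uvv^T+G').$$
*Also $\mathbb Q_{u,v}\{|(Wv)_i|>x\}\le2e^{-x^2/2}$ for every $i$ and $x\ge0$.*

*Proof.* Hargé (2004) proves the following. Tilt a centered Gaussian law by a log-concave function, and recenter the result. Then every convex function has expectation at most its Gaussian expectation.

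Our tilt $\omega$ is log-concave in $W$. Let $\bar W$ be the tilted mean. Its $S\times S^c$ block vanishes by sign symmetry. Since $Wv$ depends only on that block, the tail bound follows from the moment generating function.

If $x\in v^\perp\cap\mathbb R^S$ or $x\in\mathbb R^{S^c}$, then $\omega$ is nonincreasing in the direction $xx^T$, so $x^T\bar Wx\le0$. As $\bar W_Sv=0$, we get $\bar W\preceq0$. Therefore
$$\mathbb E_{\mathbb Q_{u,v}}\,g(uvv^T+W)\le\mathbb E_{\mathbb Q_{u,v}}\,g(uvv^T+W-\bar W)\le\mathbb E_{u,v}\,g(uvv^T+W).$$
Under $\mathbb P_{u,v}$, the matrix $W$ is a conditional expectation of $G'$. Jensen's inequality completes the proof. ∎

For a $k$-set $S'$ meeting $S$ and a unit vector $w$ supported on $S'$, we now write
$$C=S\cap S',\quad E=S\setminus S',\quad A=S'\setminus S,\quad s=|A|/k,\quad \rho=\|v_C\|^2,\quad b=\|w_C\|^2,\quad q=\langle v,w\rangle.$$
We choose the sign of $w$ so that $q\ge0$. Note that $q^2\le\rho b$.

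**Lemma 5 (Conditions (G1) and (G2)).** *Let $u$ have level in $[y_--1,4kL]$.*

*(i) $\mathbb P_{u,v}\{\omega>0,\text{ and (G1) or (G2) fails}\}\le e^{-k\log^2L}$.*

*(ii) Under (G1), there is a number $\alpha$ such that, with $\chi=\|W_{E,A}w_A\|/u$,*
$$w^TGw/u\le q^2+\alpha\sqrt{1-b^2}+\zeta,\qquad\alpha^2+\chi^2\le\gamma s+3\zeta.$$
*In particular, $\lambda_1(G_{S'})/u\le\sqrt{\rho^2+\gamma s+3\zeta}+\zeta$.*

*Proof.* (i) For fixed $A$, the supremum of $\langle W,H\rangle/\|H\|_F$ in (G1) has mean at most $2\,\mathbb E\|W_{S\cup A}\|\le K\sqrt k$. It exceeds its mean by $x$ with probability at most $e^{-x^2/4}$. Take $x=2\sqrt{|A|L}+4\sqrt k\log L$. There are at most $e^{aL+k}$ sets $A$ of size $a$. So (G1) fails with probability at most $\frac12e^{-k\log^2L}$.

Suppose that (G2) fails for a set $C$, which is then nonempty, and put $s=1-|C|/k$. Condition (G1) implies $\|W_S\|\le\zeta u$, and hence $\lambda_1(G_C)\ge u(\|v_C\|^2-\zeta)$. Given such a $W_S$, apply Lemma 1 successively to $sk$ disjoint blocks in $S^c$.

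More than $\zeta k$ steps fail with probability at most $2^ke^{-\zeta kL^3}$. Otherwise we obtain a set of size at most $k$ that contains $C$ and has top eigenvalue at least $u(\|v_C\|^4+\gamma s-5\zeta)^{1/2}>u$. In that case $\omega=0$.

(ii) The matrix $H=ww^T-w_Cw_C^T$ has rank at most 2, and $\|H\|_F^2=1-b^2$. Put $\alpha=\langle W,H\rangle/(u\|H\|_F)$, or $\alpha=0$ if $H=0$. The first inequality follows from $\|W_S\|\le\zeta u$.

There is a symmetric matrix $H'$ of rank at most 2, supported on the two $E,A$ cross blocks, with $\|H'\|_F\le1$ and $\langle W,H'\rangle\ge u\chi$. It is orthogonal to $H$. Applying (G1) to linear combinations of $H$ and $H'$ gives $\alpha^2+\chi^2\le(\sqrt{\gamma s}+\zeta)^2$. The last claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma 6 (Flattening).** *Let $\mu_{\rm good}(y)$ be the expected number of good leaders of level at least $y$. For $y\ge y_-$,*
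$$\mu(y-1)\ge e^{1-K/L}\mu_{\rm good}(y).$$

*Proof. Step 1: the flow.* For a unit vector $v\in\mathbb R^S$, put $\ell_i=kv_i^2$ and
$$\phi(\ell)=\frac{\ell^2}{1+\eta^4\ell^2},\qquad\bar\phi=\sum_iv_i^2\phi(\ell_i),\qquad\psi_i=v_i\{\bar\phi-\phi(\ell_i)\},\qquad\Omega=\psi v^T-v\psi^T.$$
Then $\psi\perp v$, $\Omega v=\psi$ and $|\psi_i|\le\eta^{-4}|v_i|$. Treating $\ell\le2\tau$ and $\ell>2\tau$ separately gives
$$\ell\,|\phi(\ell)-\phi(\tau)|\le K\eta^{-4}|\ell-\tau|\qquad(\ell\ge0,\ 0\le\tau\le2/\eta). \tag{S11}$$
Since $\ell\phi'(\ell)\le2\phi(\ell)$, the divergence of $\psi$ on the sphere satisfies
$$\operatorname{div}\psi=(k-1)\bar\phi-\sum_i(1-v_i^2)\{\phi(\ell_i)+2\ell_i\phi'(\ell_i)\}\ge\sum_i\phi(\ell_i)\Big(\frac{\ell_i}2-5\Big)\ge-500k.$$

Let $\kappa=K_0/(kL)$, with $K_0$ a large constant. Start from a good leader of level $y'$. For $0\le r\le1$, define
$$u_r=u(y'-r),\qquad\dot v_r=\kappa\psi(v_r),\qquad\dot O_r=\kappa\Omega(v_r)O_r,\qquad G_r=u_rv_rv_r^T+O_rWO_r^T,$$
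with $v_0=v$ and $O_0=I$. The rotation $O_r$ acts only on $\mathbb R^S$, depends only on $v$, and sends $v$ to $v_r$. So the map $G\mapsto G_r$ carries $\mathbb P_{u_0,v_0}$ to $\mathbb P_{u_r,v_r}$.

Consider the effect of this map on (S2) at $r=1$. The factor $e^{-y'}/\sqrt{y'}$ is multiplied by at least $e$. The Jacobian on the sphere is at least $e^{-500k\kappa}$. Since $\Lambda\succeq uI/2$ by (G1), its determinant is multiplied by at least $(1-K/u^2)^k\ge e^{-K/L}$. The lemma therefore follows once we show that $S$ remains a leader.

*Step 2: reduction to ties.* The flow preserves (G1) and (G3). Since $\|O_r-I\|\le K\eta^{-4}/(kL)$, it preserves (G2) with $6\zeta$ in place of $5\zeta$. It changes $u$ and each $\lambda_1(G_{S'})$ by at most $K\eta^{-4}/u=o(\sqrt L/u)$. By (G4), a set $S'$ that catches up with $S$ must have $\rho\ge\eta/2$ at that time.

Almost surely, there is no tie at $r=0$ and $v$ has no zero coordinate. The flow preserves the latter property. Suppose that a first tie occurs, and drop the subscript $r$ at that time. Then $S$ is still a leader, and $G_{S'}w=uw$ for some $S'\ne S$ meeting $S$ and some unit vector $w$.

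Holding $w$ fixed, we have
$$\frac d{dr}\,w^T(u_rI-G_r)w=-\frac2u(1-q^2)+2\kappa J,\qquad J=\langle(\Omega w)_E,(Gw)_E\rangle.$$
Indeed, $\langle\Omega w,Gw\rangle=J$, because $\Omega w$ is supported on $S$ and orthogonal to $w$, while $Gw=uw$ on $S'$. We will show that
$$J\ge c\,u(1-q^2) \tag{S12}$$
for some $c=c(\epsilon)>0$. We have $q<1$ because $v_E\ne0$. So the derivative is positive when $K_0$ is large enough, which is impossible at a first tie.

*Step 3: close rivals, $s\le\eta^{10}$.* Put $\delta=2\eta^5$. By (G1), $W$ has norm at most $\delta u$ on $S\cup A$, and also on $S$ together with any single index. Write $w=qv+z$ with $z\perp v$, and let $h=Wv$, which vanishes on $S$. From $u=uq^2+w^TWw$ we get $\|z\|^2=1-q^2\le\delta$. The eigenvector equation and $w_E=0$ give
$$z_C=(Wz)_C/u,\qquad z_A=qh_A/u+(Wz)_A/u,\qquad z_E=-qv_E.$$

Computing $v^T(G-uI)w$ in two ways gives
$$\langle h_A,z_A\rangle=uq\|v_E\|^2+\langle v_E,Wz\rangle.$$
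Multiplying by $q/u$, we find $\|z_A\|^2=\|z_E\|^2+O(\delta\|z\|^2)$. Since $\|z_C\|\le\delta\|z\|$, it follows that
$$\|v_E\|^2=\{\tfrac12+O(\delta)\}(1-q^2)=\{1+O(\delta)\}\|h_A\|^2/u^2. \tag{S13}$$

Let $\tau=k\|h\|_\infty^2/u^2$. By (G3), $\tau\le1-\epsilon/2$. By (S13) and $|E|=|A|$, the average of $\ell_i$ over $E$ is at most $(1+K\delta)\tau$.

On the other hand, let $i\in S$ and $a\notin S$. Apply the leader property to $v-v_ie_i+xe_a$. This gives
$$-2xh_a+u(1+\delta)(v_i^2+x^2)\ge0\quad\text{for all }x\in\mathbb R.$$
Hence $\ell_i\ge(1-K\delta)\tau$ for every $i\in S$. The two bounds imply $\sum_E(\ell_i-\tau)_+\le K\delta\sum_E\ell_i$. By (S11),
$$\sum_{i\in E}v_i^2\phi(\ell_i)\le(\tau^2+K\eta)\|v_E\|^2.$$
Uniformly in $\ell\ge0$, we have $\ell\phi(\ell)\ge3\ell-2-o(1)$, so $\bar\phi\ge1-o(1)$. Therefore $\langle\psi_E,v_E\rangle\ge(\epsilon/3)\|v_E\|^2$.

Finally,
$$(Gw)_E=uqv_E+(Wz)_E,\qquad(\Omega w)_E=q\psi_E-\langle\psi,z\rangle v_E,\qquad|\langle\psi,z\rangle|\le K\eta^{-4}\delta.$$
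So $J=u\{\langle\psi_E,v_E\rangle+O(\eta\|v_E\|^2)\}$. With (S13), this proves (S12).

*Step 4: the remaining rivals, $s>\eta^{10}$.* By Lemma 5(ii) and (G2), the vector $(\rho,\alpha,\chi)$ has squared norm at most $1+K\zeta$. The tie gives
$$1-\zeta\le q^2+\alpha\sqrt{1-b^2}\le\rho b+\alpha\sqrt{1-b^2}.$$
So $(\rho,\alpha,\chi)$ is within $K\sqrt\zeta$ of the unit vector $(b,\sqrt{1-b^2},0)$, and $\rho b-q^2\le K\zeta$. With $\xi=\zeta^{1/8}$, we obtain
$$|q-\rho|+\|w_C-v_C\|+\chi\le K\xi,\qquad\rho^2+\gamma s\ge1-K\zeta. \tag{S14}$$
Consequently, in Euclidean norm,
$$(Gw)_E=u\rho v_E+O(u\xi),\qquad(\Omega w)_E=\rho\psi_E+\langle\psi_E,v_E\rangle v_E+O(\eta^{-4}\xi).$$
Since $\|v_E\|^2=1-\rho$, this gives $J=u\{\rho\langle\psi_E,v_E\rangle+O(\eta^{-4}\xi)\}$.

We next show that $C$ nearly consists of the largest coordinates of $v$. Put $\tau=\gamma/(2\rho)\le2/\eta$ and $C'=\{i:\ell_i>\tau\}$. Subtract the second inequality of (S14) from (G2) for $C'$, and use $\|v_{C'}\|^4-\rho^2\ge2\rho(\|v_{C'}\|^2-\rho)$. This yields
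$$\frac1k\Big\{\sum_{i\in E}(\ell_i-\tau)_++\sum_{i\in C}(\tau-\ell_i)_+\Big\}\le\frac{K\zeta}\rho. \tag{S15}$$

Also by (S14), $\gamma|C|/k\le\rho^2+K\zeta$. So the indices in $C$ with $\ell_i<3\tau/2$ carry squared mass at most $4\rho/5$. On the other indices of $C$, we have $\phi(\ell_i)-\phi(\tau)\ge\tau^2$. Therefore
$$\begin{aligned}
\langle\psi_E,v_E\rangle&=(1-\rho)\sum_{i\in C}v_i^2\{\phi(\ell_i)-\phi(\tau)\}-\rho\sum_{i\in E}v_i^2\{\phi(\ell_i)-\phi(\tau)\}\\
&\ge(1-\rho)\rho\tau^2/5-K\eta^{-5}\zeta,
\end{aligned}$$
where (S11) and (S15) bound the terms of unfavorable sign. Hence
$$J\ge u\,\{(1-\rho)\gamma^2/20-K\eta^{-5}\xi\}.$$

By (G2) and $\gamma\ge1/4$, we have $1-\rho\ge\eta^{10}/9$. Moreover, $\xi=L^{-1/24}=o(\eta^{15})$ and $1-q^2\le2(1-\rho)+K\xi$. This proves (S12), and with it the lemma. ∎
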